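# Compressive estimation in AWGN: lower bounds from thinned arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ramasamy, Venkateswaran and Madhow showed that on the order of $\epsilon^{-2}\log N$ random phase-only projections preserve, to accuracy $\epsilon$, the geometry of frequency estimation for a windowed sinusoid of length $N$. We ask whether projections designed for the window can do better, and prove matching lower bounds in the worst case over windows. Our examples are thinned arrays. For fixed $\lambda$ and large $N$, we construct an array on which every phase-only matrix with $\log N\le M\le(\log N)^\lambda$ rows has a frequency where the Cramér-Rao Lower Bound (CRLB) exceeds the value predicted by SNR scaling by a factor $1+\Omega(\sqrt{\log N/M})$. For $M=o(\log N)$, another array makes this factor unbounded. For $K\ge2$ sinusoids, small $\epsilon$ and $K/\epsilon\le N^{1/2-\gamma}$ with $\gamma>0$ fixed, we give arrays on which every $\epsilon$-isometry, with arbitrary weights, has $\Omega(\epsilon^{-2}K\log N)$ rows. In contrast, when $\epsilon$ is polynomially small in $N$, $O(\epsilon^{-2})$ rows suffice for two sinusoids on the full uniform array. Removing antennas can therefore increase the required number of measurements by a factor of order $\log N$.**

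## I. Introduction

Compressive estimation replaces a long observation by a few linear projections, and estimates continuous-valued parameters from these. It was observed in [1] that if the projections are nearly isometric on the tangent planes and secants of the signal manifold, then their only effect on estimation bounds in AWGN is to scale the SNR by $M/N$. Here $M$ is the number of projections and $N$ the number of samples.

The case study in [1] is a sinusoid with an arbitrary known window, measured with random weights from $\{\pm1,\pm j\}/\sqrt M$. Both isometries are obtained with $M$ of order $\epsilon^{-2}\log N$. There is reason to suspect that this is wasteful. The logarithm comes from a union bound, whereas the signal is a highly symmetric curve known to the designer. Indeed, three suitably weighted samples preserve every tangent plane exactly (Section II).

We show that the bounds of [1] are nevertheless optimal in the generality in which they are stated. Our windows are constant on a subset of $\{0,\dots,N-1\}$ and zero elsewhere, so they describe thinned arrays. Our results are as follows.

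* **One sinusoid, phase-only weights.** For $C\log N\le M\le(\log N)^\lambda$, the best design on the worst window loses a factor $1+\Theta_\lambda(\sqrt{\log N/M})$ in the CRLB at its worst frequency, beyond the SNR penalty (Theorem 1). Keeping this loss bounded for every window requires $M=\Omega(\log N)$ (Theorem 2).
* **Several sinusoids, arbitrary weights.** For $K\ge2$, small $\epsilon$ and $K/\epsilon\le N^{1/2-\gamma}$, an $\epsilon$-isometry for well-conditioned mixtures requires $\Theta_\gamma(\epsilon^{-2}K\log N)$ measurements on the worst window (Theorem 3). In this range, and in the worst case over windows, this supplies the tight estimate for mixtures asked for in [1].
* **The window matters.** For two sinusoids on the full uniform array, $O(\epsilon^{-2})$ measurements with arbitrary weights suffice when $\epsilon$ is polynomially small in $N$ (Theorem 4).

**Related Work:** Upper bounds for mixtures appear in [2], and the distribution of the Fisher information after random compression is studied in [3]. Designed compressive arrays are considered in [4], and compressive measurements on sparse arrays in [5].

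The closest lower bounds concern pairwise distances. Applied to the DFT frequencies of the full array, Alon's theorem [6] gives $M=\Omega(\min\{N,\epsilon^{-2}\log N/\log(1/\epsilon)\})$. Larsen and Nelson [7], [8] removed the factor $\log(1/\epsilon)$ for specially chosen point sets, and Jain [9] completed the picture for general finite sets. Those examples are not sinusoids, whose points form a single orbit and cannot be chosen separately. The lower bounds for manifolds in [10] stay bounded as $\epsilon\to0$. None of these results constrains a matrix that only has to preserve Fisher information, and we know of no earlier lower bound growing with $N$ for that problem.

We use several established tools: Riesz products [11], Bourgain's $\Lambda(p)$ sets [12], Taylor expansion under limited independence (as in [13]), extreme points for vector balancing [14], Littlewood's mixed-norm argument [15], local Fourier analysis [16], and incoherent vectors from polynomials [17].

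## II. Measurement model and general observations

Logarithms are natural unless marked, and $c,C$ denote positive constants whose dependence on parameters is shown by subscripts. Let $x(\omega)=(h_ne^{jn\omega})_{n=0}^{N-1}$, where $\sum|h_n|^2=1$ and at least two of the $h_n$ are nonzero. A *thinned array* is a set $\Lambda$ of $L$ indices, with $h_n=L^{-1/2}$ on $\Lambda$ and $h_n=0$ elsewhere. We observe
$$y=gAx(\omega)+z,\qquad z\sim\mathcal{CN}\big(0,(N\sigma^2/M)I_M\big),$$
where $A\in\mathbb C^{M\times N}$, and the complex gain $g\neq0$ and the frequency $\omega$ are unknown. The matrix is *phase-only* if all its entries have modulus $M^{-1/2}$. Its columns then have unit norm, and this is the only consequence that our lower bounds use.

The CRLB for $\omega$ is $(N\sigma^2/M)/(2|g|^2J_A(\omega))$, where
$$J_A(\omega)=\min_{\alpha\in\mathbb C}\|A(x'(\omega)-\alpha x(\omega))\|^2 .$$
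With all $N$ samples it is $\sigma^2/(2|g|^2J)$, where $J=\sum|h_n|^2(n-\bar n)^2$ and $\bar n=\sum|h_n|^2n$.

**Definition 1.** *The **CRLB loss** of $A$ is $\rho(A)=\sup_\omega J/J_A(\omega)$. It is the largest factor by which the CRLB exceeds the value predicted by scaling the SNR by $M/N$.*

**Definition 2.** *$A$ is an **$\epsilon$-isometry** on a subspace if $(1-\epsilon)\|v\|\le\|Av\|\le(1+\epsilon)\|v\|$ there. A $K$-tuple of sinusoids is **well-conditioned** if its Gram matrix is within $1/2$ of the identity in operator norm. $A$ is a **$(K,\epsilon)$-isometry** if it is an $\epsilon$-isometry on the span of every well-conditioned $K$-tuple.*

We record the known upper bounds in the form that we match.

**Proposition 1** (essentially [1], [2])**.** *Fix a window, $K\le N$ and $0<\epsilon\le1/2$, and draw the entries of $A$ independently and uniformly from $\{\pm1,\pm j\}/\sqrt M$. Each of the following holds with high probability.*

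*(a) If $C\log N\le M\le N$, then $\rho(A)\le1+C\sqrt{\log N/M}$.*

*(b) If $M\ge C\epsilon^{-2}K\log(N/\epsilon)$, then $A$ is a $(K,\epsilon)$-isometry.*

**Proof:** On a fixed $K$-dimensional subspace, $\epsilon/2$-isometry fails with probability at most $\exp(CK-c\epsilon^2M)$ [18]. Each subspace in (b) has a well-conditioned basis of vectors that are $N$-Lipschitz in their frequencies. So does $\operatorname{span}\{x,x'\}$, which has the orthonormal basis $x$, $(x'-j\bar nx)/\sqrt J$. Since $\|A\|\le\sqrt N$, a union bound over a frequency grid of spacing $c\epsilon/N^2$ suffices. For (a), an $\epsilon$-isometry on every $\operatorname{span}\{x,x'\}$ gives $\rho(A)\le(1-\epsilon)^{-2}$. ∎

*Remark:* A lower bound for tangent planes must restrict the weights. By Carathéodory's theorem, some probability vector $w$ on at most three active indices has the same mean and variance as $(|h_n|^2)$. The matrix with rows $\sqrt{w_n}\,h_n^{-1}e_n^T$ is then an exact isometry on $\operatorname{span}\{x(\omega),x'(\omega)\}$ for every $\omega$.

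Our constructions let a single frequency steer the phases of many subarrays separately. The mechanism is the following form of the classical Riesz product.

**Lemma 1.** *Let $B\ge2$, $D=2B-1$ and $Q\ge D^q$ be integers, and put $\beta=1-1/B$. Given $\zeta_0,\dots,\zeta_{q-1}$ in the closed unit disc, there is a random $\theta\in(2\pi/Q)\mathbb Z$ with*
$$\mathbb E\,e^{jD^i\theta}=\beta\zeta_i,\qquad \mathbb E\,e^{j(D^k-D^i)\theta}=\beta^2\zeta_k\bar\zeta_i\quad(i\ne k).$$
*In particular, for vectors $b_i$ and real $\zeta_i\in[-1,1]$,*
$$\min_{\theta\in(2\pi/Q)\mathbb Z}\Big\|\sum_ie^{jD^i\theta}b_i\Big\|^2\le\sum_i\|b_i\|^2+\beta^2\sum_{i\ne k}\zeta_i\zeta_k\,b_i^Hb_k.\tag{1}$$

**Proof:** Suppose first that all $|\zeta_i|=1$. Give each of the $Q$ values of $\theta$ modulo $2\pi$ the weight
$$\frac1Q\prod_i\sum_{|m|<B}\Big(1-\frac{|m|}B\Big)\big(\bar\zeta_ie^{jD^i\theta}\big)^m .$$
This is a product of Fejér kernels, so it is nonnegative. The integers $\sum m_iD^i$ with $|m_i|<B$ are distinct modulo $Q$. Hence the weights sum to one, and $\mathbb E\exp(j\theta\sum m_iD^i)=\prod(1-|m_i|/B)\zeta_i^{m_i}$. For general $\zeta_i$, first draw independent unimodular variables with these means. ∎

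## III. CRLB loss for a single sinusoid

We first reduce the CRLB to the minimum of a trigonometric polynomial.

**Lemma 2.** *Let $Q\le N/4$, and let an even number $L$ of distinct residues modulo $Q$ be given. Form $\Lambda$ by representing half of them in $[0,Q)$ and half in $[N-Q,N)$. For every $A$ with unit-norm columns, there are vectors $a_n\in\mathbb C^M$, $n\in\Lambda$, such that*
$$\sum_n\|a_n\|^2=1,\qquad\|a_n\|^2\le\frac{25}L,\qquad \frac1{\rho(A)}\le\min_\omega\Big\|\sum_ne^{jn\omega}a_n\Big\|^2 .$$

**Proof:** Let $a_n$ be the $n$th column of $A$ multiplied by $(n-\bar n)/\sqrt{LJ}$, and take $\alpha=j\bar n$ in the definition of $J_A$. This gives the first and third assertions. Since $3N/8\le\bar n\le5N/8$, every $|n-\bar n|$ lies in $[N/8,5N/8]$, which gives the second. ∎

### A. The sharp rate

**Theorem 1.** *Fix $\lambda\ge1$. For every sufficiently large $N$, there is a thinned array on which every matrix $A$ with unit-norm columns and $M\le(\log N)^\lambda$ rows satisfies*
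$$\rho(A)\ge1+c_\lambda\min\Big\{1,\sqrt{\frac{\log N}M}\Big\}.$$

In particular, for $\epsilon$ small enough in terms of $\lambda$, a phase-only matrix with the tangent plane isometry of [1, Theorem 3] needs $c_\lambda\min\{\epsilon^{-2}\log N,(\log N)^\lambda\}$ rows on this array.

**Intuitive interpretation:** We split the array into about $\log N$ subarrays and choose their phases so that their responses partly cancel. A designer can defeat one such partition by sending the subarrays into orthogonal subspaces. We therefore build in several partitions, and show that a matrix of low rank cannot defeat them all.

**Proof:** *Step 1: the array.* Let $R=\lceil\lambda\rceil+1$, and let $p_0,\dots,p_R$ be the first $R+1$ odd primes. Put $Q_r=p_r^q$, where $q$ is the largest even integer with $Q=\prod_rQ_r\le N/4$. Then $c_\lambda\log N\le q\le\log N$. The array has $L=q^R$ elements, indexed by $u=(u_1,\dots,u_R)\in\{0,\dots,q-1\}^R$.

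Set $d=2\lceil\log_2L\rceil$ and $W=dL^d+1$. Number the indices by $\ell(u)\in\{1,\dots,L\}$, and let
$$s_u=\sum_{t=1}^d\ell(u)^tW^{t-1}.$$
A sum of $l\le d$ of these integers is less than $W^d$, and its base-$W$ digits are the power sums of the labels. By Newton's identities, the sum and $l$ determine the multiset of summands. Since $\log W^d=O_\lambda(\log^3q)$, we have $W^d\le Q_0$ for large $N$.

Use the Chinese remainder theorem and Lemma 2 to choose positions $n_u$ with
$$n_u\equiv s_u\pmod{Q_0},\qquad n_u\equiv3^{u_r}\pmod{Q_r}\quad(1\le r\le R).$$
The phases $\xi_u=e^{jn_u\omega}$ have two properties.

* **(P1)** Adding $\theta\in(2\pi/Q_r)\mathbb Z$ to $\omega$ multiplies $\xi_u$ by $e^{j3^{u_r}\theta}$.
* **(P2)** For uniform $\omega$ and $l\le d$, a product of $l$ factors $\xi_u$ and $l$ factors $\bar\xi_v$ has the same mean as it would for independent uniform phases.

Now fix $A$. Appending zero rows if necessary, assume $M\ge q$. For large $N$ we have $L\ge50M$. Let $a_u$ be the vectors from Lemma 2 and let $G=(a_u^Ha_v)$. This matrix is positive semidefinite, with trace one and rank at most $M$.

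*Step 2: choosing a partition.* Let $\mathcal E_r$ set to zero the matrix entries with $u_r\ne v_r$. It is an average of unitary conjugations, so it preserves positivity and trace, and does not increase the trace norm $\|\cdot\|_*$. Also $\mathcal E_1\cdots\mathcal E_RG=\operatorname{diag}G$.

If $\Pi_0$ projects onto the range of $G$, then
$$\operatorname{tr}\big((G-\operatorname{diag}G)\Pi_0\big)\ge1-25M/L\ge1/2 .$$
Since $G-\operatorname{diag}G$ has trace zero, its trace norm is at least one. The identity
$$G-\operatorname{diag}G=\sum_{r=1}^R\mathcal E_1\cdots\mathcal E_{r-1}(G-\mathcal E_rG)$$
therefore gives an $r$ with $\|G-\mathcal E_rG\|_*\ge1/R$. Fix this $r$, and write $U_i=\{u:u_r=i\}$.

Let $\Pi$ project onto the positive eigenspace of $G-\mathcal E_rG$. This matrix is traceless, and its quadratic form is nonpositive on $\ker G$. Hence $\operatorname{rank}\Pi\le M$ and
$$\sum_{u_r\ne v_r}G_{vu}\Pi_{uv}\ge\frac1{2R}.$$
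For $S\subseteq\{0,\dots,q-1\}$, let $U=\bigcup_{i\in S}U_i$, let $V$ be its complement, and let $P_U,P_V$ be the coordinate projections. When $S$ is uniformly random, each pair in the last sum lies in $U\times V$ with probability $1/4$. We can thus fix $S$ with
$$\operatorname{Re}\operatorname{tr}(GP_U\Pi P_V)\ge\frac1{8R}.$$

Let $U'$ consist of the $u\in U$ with $\Pi_{uu}>(80R)^2M/L$. There are at most $L/(80R)^2$ of them, so Cauchy-Schwarz gives
$$|\operatorname{tr}(GP_{U'}\Pi P_V)|\le\Big(\sum_{u\in U'}\|a_u\|^2\Big)^{1/2}\le\frac1{16R}.$$
Define
$$T=P_{U\setminus U'}\Pi P_V,\qquad\eta=\frac1{64R},\qquad\tau=\frac{\eta}{80R}\sqrt{\frac qM}\le\eta ,$$
and let $T_i$ consist of the rows of $T$ indexed by $U_i$. Row $u$ of $T$ has squared norm at most $\Pi_{uu}$, and $|U_i|=L/q$. Therefore
$$\|T\|\le1,\qquad\operatorname{Re}\operatorname{tr}(GT)\ge4\eta,\qquad\tau\|T_i\|_F\le\eta.\tag{2}$$

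*Step 3: choosing the phases.* For $i\in S$, put
$$X_i=\tau\operatorname{Re}\sum_{u\in U_i}\bar\xi_u(T\xi)_u,\qquad\zeta_i=-\sin X_i .$$
For $i\notin S$, put $\zeta_i=1$. With $b_i=\sum_{u\in U_i}\xi_ua_u$, define
$$\Phi(\xi)=\sum_i\|b_i\|^2+\frac14\sum_{i\ne k}\zeta_i\zeta_k\,b_i^Hb_k .$$
For each $\omega$, property (P1), inequality (1) with $B=2$, and Lemma 2 give $1/\rho(A)\le\Phi(\xi)$. Averaging over uniform $\omega$,
$$1/\rho(A)\le\mathbb E_\omega\Phi.\tag{3}$$

*Step 4: independent phases.* In this step the $\xi_u$ are independent and uniform on the unit circle. We write $\mathbb E$ for their expectation, and $\mathbb E_U$ for the expectation with $\xi_V=P_V\xi$ held fixed.

The multinomial theorem gives $\mathbb E|\sum c_u\xi_u|^{2l}\le l!\,\|c\|^{2l}$. By Minkowski's inequality, $\mathbb E\|T_i\xi\|^{2l}\le l!\,\|T_i\|_F^{2l}$. Since $T\xi$ depends only on $\xi_V$, these bounds and (2) yield
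$$\mathbb E X_i^{2l}\le(l!)^2\eta^{2l}.\tag{4}$$

Define $\mu_u=\mathbb E_U[\xi_u\sin X_i]$ for $u\in U_i$, $i\in S$, and $\mu_u=0$ on $V$. Given $\xi_V$, the vectors $\zeta_ib_i$ with $i\in S$ are independent, with means $m_i=-\sum_{u\in U_i}\mu_ua_u$. Moreover $\sum_{i\neq k}m_i^Hm_k\le\|\sum m_i\|^2=\mu^HG\mu$. The terms of $\Phi$ with distinct $i,k\notin S$ have mean zero. Consequently
$$\mathbb E\Phi\le1-\tfrac12\operatorname{Re}\mathbb E[\xi_V^HG\mu]+\tfrac14\mathbb E[\mu^HG\mu].\tag{5}$$

Since $\mathbb E_U[\xi_uX_i]=\tfrac\tau2(T\xi)_u$, we can write
$$\mu=\tfrac\tau2T\xi-\nu,\qquad\nu_u=\mathbb E_U[\xi_u(X_i-\sin X_i)].$$
We claim that
$$\mathbb E[\nu\nu^H]\preceq9\tau^2\eta^4I.\tag{6}$$
To see this, fix a vector $\alpha$ and let $w_i=\sum_{u\in U_i}\bar\alpha_u\xi_u$. The function
$$f=\operatorname{Re}\alpha^H\nu=\sum_{i\in S}\mathbb E_U[(\operatorname{Re}w_i)(X_i-\sin X_i)]$$
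is odd in $\xi_V$, so it has mean zero. Writing $\xi_v=e^{j\phi_v}$ for $v\in V$, we find
$$\frac{\partial f}{\partial\phi_v}=\tau\operatorname{Re}\Big(j\xi_v\sum_u\bar\psi_uT_{uv}\Big),\qquad\psi_u=\mathbb E_U[(\operatorname{Re}w_i)(1-\cos X_i)\xi_u].$$
Using $\|T\|\le1$, Bessel's inequality on each $U_i$, and $1-\cos X\le X^2/2$,
$$\|\nabla f\|^2\le\tau^2\|\psi\|^2\le\frac{\tau^2}4\sum_{i\in S}\mathbb E_U[(\operatorname{Re}w_i)^2X_i^4].$$
The Poincaré inequality on the torus gives $\mathbb Ef^2\le\mathbb E\|\nabla f\|^2$. Treating the imaginary part in the same way, and then using Cauchy-Schwarz and (4),
$$\mathbb E|\alpha^H\nu|^2\le\frac{\tau^2}4\sum_{i\in S}(\mathbb E|w_i|^4)^{1/2}(\mathbb EX_i^8)^{1/2}\le6\sqrt2\,\tau^2\eta^4\|\alpha\|^2 .$$
This proves (6).

As $\operatorname{tr}G=1$, (6) gives $\mathbb E[\nu^HG\nu]\le9\tau^2\eta^4$. Likewise $\mathbb E[\xi_V^HG\xi_V]\le1$ and $\mathbb E[(T\xi)^HGT\xi]\le1$, while $\mathbb E[\xi_V^HGT\xi]=\operatorname{tr}(GT)$. By (2) and Cauchy-Schwarz,
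$$\operatorname{Re}\mathbb E[\xi_V^HG\mu]\ge2\tau\eta-3\tau\eta^2,\qquad\mathbb E[\mu^HG\mu]\le(\tau/2+3\tau\eta^2)^2\le\tau\eta .$$
Substituting in (5),
$$\mathbb E\Phi\le1-\tau\eta/2.\tag{7}$$

*Step 5: return to a single frequency.* Write $\Phi=\sum_{u,v}G_{uv}\bar\xi_u\xi_v\,c_{uv}(\xi)$. Each $c_{uv}$ is a linear combination of functions $e^{jX}$, with coefficients of total modulus at most one, where $X$ has the form $0$, $\pm X_i$ or $\pm X_i\pm X_k$.

Replace $e^{jX}$ by its Taylor polynomial of degree $d-1$. By (P2), the resulting expression has the same mean under $\mathbb E_\omega$ and $\mathbb E$. Since $d$ is even, the Taylor remainder has modulus at most $X^d/d!$. By (P2) and (4), this bound has mean at most $(2\eta)^d\le L^{-2}$ under either expectation. Finally, $\sum|G_{uv}|\le(\sum\|a_u\|)^2\le L$. Thus
$$|\mathbb E_\omega\Phi-\mathbb E\Phi|\le2/L .$$
Since $\tau\ge c_\lambda L^{-1/2}$, (3) and (7) give $1/\rho(A)\le1-\tau\eta/4$ for large $N$. The theorem follows from the definition of $\tau$. ∎

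### B. Fewer than logarithmically many measurements

**Theorem 2.** *Suppose that $t=(\log N)/M\ge C$. There is a thinned array, depending on $N$ and $M$, on which every matrix with $M$ rows and unit-norm columns has $\rho(A)\ge c\,t/\log t$.*

**Proof:** Let $B=\lceil t\rceil$ and $D=2B-1$. Let $L$ be the largest even integer with $Q=D^L\le N/4$, so that $L\ge c\log N/\log t$. Apply Lemma 2 to the residues $D^i$, $0\le i<L$, and index the resulting vectors by $i$.

Choose an extreme point $\zeta$ of the nonempty polytope $\{\zeta\in[-1,1]^L:\sum\zeta_ia_i=0\}$. There are $2M$ real equations, so all but at most $2M$ coordinates of $\zeta$ equal $\pm1$. By (1),
$$\frac1{\rho(A)}\le\sum_i(1-\beta^2\zeta_i^2)\|a_i\|^2\le\frac2B+\frac{50M}L\le\frac{C\log t}t.\qquad∎$$

## IV. Isometries for two or more sinusoids

From here on, the entries of $A$ are unrestricted.

### A. Arrays that cannot be compressed

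**Theorem 3.** *Fix $0<\gamma<1/2$. There is $\epsilon_\gamma>0$ such that the following holds for all sufficiently large $N$. If $K\ge2$, $0<\epsilon\le\epsilon_\gamma$ and $K/\epsilon\le N^{1/2-\gamma}$, then there is a thinned array with*
$$L\ge c_\gamma\,\epsilon^{-2}K\log N$$
*elements on which every $(K,\epsilon)$-isometry has at least $L/2$ rows.*

For $K=2$, this shows that [1, Theorem 2] is optimal in the stated range. A well-conditioned pair has $\|x(\omega_1)-x(\omega_2)\|\ge1$, hence frequency separation at least $1/N$, so it is covered by that theorem with $\delta=1$. The window parameter there is $\zeta_h=J/N^2\ge1/(4N^2)$, so its upper bound is $O(\epsilon^{-2}\log N)$.

Theorem 3 also applies to the two-sided Fisher information bound of [1, Theorem 1] for $K$ tones. Restricted to the gain parameters, that bound is exactly an $\epsilon$-isometry on the span of the tones.

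**Proof:** We use Bourgain's theorem [12]: for each $p>2$ and each $n$, there is a set $S\subseteq\{0,\dots,n-1\}$ of size at least $n^{2/p}$ such that
$$\Big\|\sum_{s\in S}v_se^{js\omega}\Big\|_{L^p}\le C_p\|v\|\quad\text{for all }v,$$
where the measure on the circle is normalized. Subsets of $S$ inherit this property.

*Step 1: the array.* Let $2/p=1-\gamma$. Let $Q=3^q$ be the largest power of three not exceeding $N^{\gamma/2}$, and let $n=\lfloor N/(QK)\rfloor$. For large $N$ we have $n\ge N^{1-\gamma}/K$, and so
$$n^{2/p}\ge N^{1-2\gamma}/K\ge K/\epsilon^2 .$$
For an integer $t\le\epsilon^{-2}$ to be chosen, take $S$ as above of size $P=Kt$. Assign labels $r_s\in\{0,\dots,K-1\}$, using each label $t$ times, and let $\Gamma=\{Ks+r_s:s\in S\}$.

The set $\Gamma$ satisfies the same $L^p$ inequality with constant $e^{2\pi}C_p$. Indeed, write $\omega=(2\pi l+\phi)/K$ with $0\le\phi<2\pi$, so that
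$$e^{j(Ks+r_s)\omega}=e^{2\pi jr_sl/K}\,e^{j(r_s/K)\phi}\,e^{js\phi}.$$
For each $l$, expand the middle factor in powers of $\phi$ and apply the inequality for $S$ term by term. Hölder's inequality now gives $\kappa\in(0,1]$, depending only on $\gamma$, with
$$\mathbb E_\omega\Big|\sum_{m\in\Gamma}v_me^{\pm jm\omega}\Big|\ge\kappa\|v\|.\tag{8}$$

Let $\Lambda_i=3^i+Q\Gamma$ and $\Lambda=\bigcup_{0\le i<q}\Lambda_i$. Then $\Lambda\subseteq[0,N)$ and $L=qP$. We restrict all vectors and matrices to $\Lambda$.

*Step 2: two inequalities.* For $v\in\mathbb C^\Lambda$, let $v_i$ be its restriction to $\Lambda_i$, and put $c_i(\omega)=\sum_{m\in\Lambda_i}v_me^{-jm\omega}$. By (8), $\mathbb E_\omega|c_i|\ge\kappa\|v_i\|$. For $\theta\in\Theta=(2\pi/Q)\mathbb Z$, we have $c_i(\omega+\theta)=e^{-j3^i\theta}c_i(\omega)$.

The sums $3^i+3^k$, $i\le k$, are distinct modulo $Q$. For uniform $\theta$, the sum $\sum_ic_i(\omega+\theta)$ therefore has second moment $\sum|c_i(\omega)|^2$, and fourth moment at most twice the square of this. By Hölder's inequality, its mean modulus is at least $(\frac12\sum|c_i(\omega)|^2)^{1/2}$. Averaging over $\omega$ and using convexity of the norm,
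$$\mathbb E_\omega\Big|\sum_{m\in\Lambda}v_me^{\pm jm\omega}\Big|\ge\frac\kappa{\sqrt2}\|v\|.\tag{9}$$

Next apply Lemma 1 with $B=2$, taking $\zeta_i$ to be the phase of $c_i(\omega)$. Since $\|v_i\|\ge\|v_i\|_1/\sqrt P$,
$$\mathbb E_\omega\max_{\theta\in\Theta}\operatorname{Re}\,x(\omega+\theta)^Hv\ge\frac1{2\sqrt L}\sum_i\mathbb E_\omega|c_i|\ge\frac{\kappa\|v\|_1}{2\sqrt{LP}}.\tag{10}$$

*Step 3: a distorted mixture.* Let $A$ be a $(K,\epsilon)$-isometry with $M<L$, and let $F=A^HA-I$. If $\Pi$ projects onto $\ker A$, then $F\Pi=-\Pi$. Row $m$ of $F$ thus has norm at least $\|\Pi e_m\|\ge\Pi_{mm}$, and the row norms sum to at least $L-M$. For uniform $\omega_0$ and $v=Fx(\omega_0)$, applying (9) to each row gives
$$\mathbb E\|v\|_1\ge\frac{\kappa(L-M)}{\sqrt{2L}}.\tag{11}$$

Draw an independent uniform $\omega$. For $1\le k<K$, let
$$\omega_k=\omega+\frac{2\pi k}{QK}+\theta_k,$$
where $\theta_k\in\Theta$ maximizes $\operatorname{Re}x(\omega_k)^Hv$. Put $u=(K-1)^{-1/2}\sum_{k=1}^{K-1}x(\omega_k)$ and $Z=\operatorname{Re}u^HFx(\omega_0)$. By (10), (11) and $K-1\ge K/2$,
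$$\mathbb EZ\ge\frac{\kappa^2}{4\sqrt t}\Big(1-\frac ML\Big).\tag{12}$$

*Step 4: conditioning.* Let $\varphi(\phi)=P^{-1}\sum_{m\in\Gamma}e^{jm\phi}$. The sumset structure of $\Lambda$ gives
$$|x(\omega')^Hx(\omega'')|\le|\varphi(Q(\omega''-\omega'))|,$$
and the right side is unaffected by shifts in $\Theta$.

The labels are equidistributed, so $\varphi(2\pi k/K)=0$ for $0<k<K$. Hence $x(\omega),x(\omega_1),\dots,x(\omega_{K-1})$ are orthonormal, and every sinusoid belongs to an orthonormal $K$-tuple. It follows that $\|u\|=1$, and that $|Z|\le(1+\epsilon)^2+1\le4$ always.

Since $|\varphi|^2$ has mean $1/P$,
$$\mathbb E\sum_{k=1}^{K-1}|x(\omega_0)^Hx(\omega_k)|^2\le\frac1t .$$
When this sum is at most $1/4$, the tuple $x(\omega_0),\dots,x(\omega_{K-1})$ is well-conditioned. The compression of $F$ to its span then has norm at most $2\epsilon+\epsilon^2\le5\epsilon/2$, so $|Z|\le5\epsilon/2$. The complementary event has probability at most $4/t$. Thus $\mathbb EZ\le5\epsilon/2+16/t$, and (12) gives
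$$1-\frac ML\le\kappa^{-2}\Big(10\epsilon\sqrt t+\frac{64}{\sqrt t}\Big).$$
Choose $t=\lfloor(\kappa^2/(40\epsilon))^2\rfloor$. If $\epsilon_\gamma$ is small enough, the right side is at most $1/2$, and $L=qKt\ge c_\gamma\epsilon^{-2}K\log N$. ∎

### B. The full array needs fewer measurements

**Theorem 4.** *Let $N\ge2$, $h_n=N^{-1/2}$ for all $n$, and $0<\epsilon\le1/2$. There is a matrix with*
$$M\le C\epsilon^{-2}\Big(1+\frac{\log N}{\log(1/\epsilon)}\Big)^2$$
*rows that is an $\epsilon$-isometry on $\operatorname{span}\{x(\omega_1),x(\omega_2)\}$ for all $\omega_1,\omega_2$.*

For $\epsilon=N^{-a}$ with fixed $0<a<1/2$, the full array therefore needs $O_a(\epsilon^{-2})$ measurements. By Theorem 3, one of its subarrays needs $\Omega_a(\epsilon^{-2}\log N)$.

**Proof:** We construct an isometry $\Psi:\mathbb C^N\to\mathbb C^{N'}$, with $N'\le CN$, such that $\|\Psi v\|_1\le C_0\|v\|$ on all these spans.

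Let $\chi(t)=\cos(\pi t/2)$ for $|t|\le1$, and $\chi(t)=0$ otherwise. For integers $s$ with $2^{|s|}\le2N$, define
$$\psi_s(t)=\chi\Big(\log_2\frac{t+1}{N-t}-s\Big)\quad(-1<t<N),$$
and set $\psi_s=0$ elsewhere. Then $\sum_s\psi_s(n)^2=1$ for $0\le n<N$. The function $\psi_s$ is $C2^{|s|}/N$-Lipschitz, and its support has length at most $2^{1-|s|}(N+1)$. Enclose the support in an interval of $\ell_s\le CN2^{-|s|}$ integers, with $\psi_s$ vanishing at both ends. Let $\Psi v$ list the unitary DFTs of the sequences $\psi_sv$ on these intervals. This is an isometry, and $N'=\sum\ell_s\le CN$.

Consider a vector of the form
$$v_n=N^{-1/2}e^{jn\omega}w_n,\qquad|w_n|\le1,\quad|w_{n+1}-w_n|\le1/N.\tag{13}$$
Demodulate $\psi_sv$ by the multiple of $2\pi/\ell_s$ nearest to $\omega$, which does not change the $\ell_1$ norm of its DFT. The resulting sequence $b$ has entries of modulus at most $N^{-1/2}$, and cyclic differences $\Delta b$ of modulus at most $C/(\ell_s\sqrt N)$. By Cauchy-Schwarz and Parseval,
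$$\|\hat b\|_1\le|\hat b_0|+C\Big(\sum_{|k|\le\ell_s/2}k^2|\hat b_k|^2\Big)^{1/2}\le\|b\|+C\ell_s\|\Delta b\|\le C\sqrt{\ell_s/N}.$$
Summing the geometric series in $s$ gives $\|\Psi v\|_1\le C$.

Let $\delta>0$ be the circular distance between $\omega_1$ and $\omega_2$. The Dirichlet kernel satisfies
$$1-|x(\omega_1)^Hx(\omega_2)|^2\ge c\min\{1,N\delta\}^2 .$$
Take $v=x(\omega_2)$ if $N\delta\ge1$, and $v=(x(\omega_2)-x(\omega_1))/(N\delta)$ otherwise. Both $x(\omega_1)$ and $v$ have the form (13), and the component of $v$ orthogonal to $x(\omega_1)$ has norm at least $c$. Every unit vector in their span is thus a combination of the two with bounded coefficients. This proves the claim about $\Psi$, and we may take $C_0\ge1$.

For a prime $p>r$, the normalized indicators of the graphs of polynomials of degree at most $r$ over $\mathbb F_p$ are $p^{r+1}$ unit vectors in $\mathbb R^{p^2}$, with pairwise inner products in $[0,r/p]$ [17]. Take $r=\lceil\log N'/\log(1/\epsilon)\rceil$ and a prime $p$ between $C_0^2r/\epsilon$ and twice that number. Then $p^{r+1}\ge N'$. Let $H$ have $N'$ of these vectors as its columns. For $v$ in any of our spans,
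$$\big|\|H\Psi v\|^2-\|v\|^2\big|\le\frac rp\|\Psi v\|_1^2\le\epsilon\|v\|^2 .$$
The matrix $A=H\Psi$ has $p^2$ rows, as required. ∎

## V. Conclusions

In the ranges of Theorems 1 and 3, random phase-only projections are optimal up to constants in the worst case over windows, even against a designer who knows the window. For one sinusoid, the obstruction comes from giving every element the same total weight. For two or more, it persists for arbitrary weights. Any improvement in these ranges must therefore use the geometry of the particular array, or unequal weights in the single-tone case. Theorem 4 shows that the geometry can be worth a factor of order $\log N$.

Our arrays are asymptotic extremal examples, and the constants have not been optimized. We have not determined whether Theorem 1 holds when $M$ is a power of $N$, or the exact growth of the loss when $M=o(\log N)$.
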